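# Dependence Matrices of Events and the Rarity They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phi coefficient is not a proper measure of dependence between events, but its matrices are positive semidefinite. We ask whether a proper measure can retain any such constraint. If the measure is continuous in the joint probability, it cannot: every symmetric matrix with unit diagonal and off-diagonal entries in $(-1,1)$ is the dependence matrix of some events. We then determine how rare $d$ events must be allowed to be if all off-diagonal entries in $[-t,t]$ are to be prescribed freely, for fixed $t\in(0,1)$ and $d\to\infty$. For Yule's $Q$ the threshold probability is of order $1/d$. For tetrachoric correlation it is $d^{-(1+t)/(1-t)}$ up to logarithmic factors. For Cole's coefficient it is $\exp(-\exp\Lambda)$, where $\Lambda$ is of order $d/\log d$ if $t<1/2$ and of order $d\log\log\log d/\log d$ if $t>1/2$. To fixed accuracy, a uniformly random matrix is the empirical $Q$-matrix of $O(d^2)$ observations, whereas with high probability Cole's coefficient needs doubly exponentially many.

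## 1 Introduction

Dependence between events is seldom reported for a single pair. Usually a measure is computed for all pairs among $d$ events, and the result is read as a correlation matrix. Pohle, Dimitriadis and Wermuth (2024) formulate axioms for a *proper* measure. They show that Yule's $Q$, Cole's coefficient $C$ and tetrachoric correlation satisfy them and that the phi coefficient does not, and they compare matrices of such measures for the use of 14 drugs.

Their axioms concern one pair at a time. A natural improvement would be a proper measure whose matrices keep some of the structure of Pearson correlation matrices. We show that no continuous proper measure has any such structure unless event probabilities are bounded away from 0 and 1. We then determine the probabilities at which the structure disappears, and find that the three proper measures differ enormously.

### 1.1 Motivating Example

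Consider 1,000 observations of three events. All three occur in 9 observations, $A_1$ alone in 291, $A_2$ alone in 291, $A_3$ alone in one, and none in 408. Table 1 gives the resulting matrices.

| measure | $(A_1,A_2)$ | $(A_1,A_3)$ and $(A_2,A_3)$ | smallest eigenvalue |
|---|---|---|---|
| Phi coefficient | $-0.39$ | $0.13$ | $0.54$ |
| Yule's $Q$ | $-0.92$ | $0.91$ | $-0.83$ |
| Cole's $C$ | $-0.90$ | $0.86$ | $-0.74$ |

*Table 1: Three dependence matrices of the same events.*

According to both proper measures, $A_3$ is strongly positively related to two events that are strongly negatively related to each other. This is possible because $A_3$ is rare: most of it fits into the small intersection of $A_1$ and $A_2$.

Two features of the example drive our results. A sufficiently rare event can be related to existing events in any way we like. For Cole's coefficient, however, doing so can force the new probability down to about the product of two old ones. In a large matrix this happens repeatedly, whichever order the events are taken in.

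### 1.2 Plan of the Paper

Section 2 defines dependence matrices and the rarity threshold of a measure. Section 3 shows that continuous proper measures produce all matrices with off-diagonal entries in $(-1,1)$. Section 4 gives matching upper and lower bounds on the threshold for the three proper measures and translates them into sample sizes. Its main result is Proposition 4.3 on Cole's coefficient. Section 5 concludes, and all proofs are in the Appendix.

### 1.3 Literature

The closest earlier work is Chaganty and Joe (2006). They give conditions under which a matrix of correlations or odds ratios is compatible with given marginal probabilities. They also exhibit correlation matrices that are compatible with no marginals, and find odds ratios to be less constrained than correlations. Our construction for $Q$ is an elementary quantitative form of this last observation. That tetrachoric matrices can be indefinite is well known (Wothke, 1993).

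Compatibility has also been studied for joint probabilities (Pitowsky, 1991), tail dependence coefficients (Embrechts et al., 2016; Fiebig et al., 2017) and concordance measures (Hofert and Koike, 2019). In those problems the feasible matrices satisfy nontrivial inequalities. We are not aware of a result covering all continuous proper measures, or of earlier bounds on the rarity required by tetrachoric correlation or Cole's coefficient. The latter is known in genetics as $D'$ (Lewontin, 1964).

Our combinatorial tools are the Ramsey bound of Erdős and Szekeres (1935) and the random graph method of Erdős (1947). The order $d/\log d$ is familiar from partitioning graphs into cliques and independent sets (Erdős et al., 1991), and one of our constructions uses such a partition.

## 2 Dependence Matrices of Events

### 2.1 Setup

All events have probabilities strictly between 0 and 1, and logarithms are natural unless a base is shown. For events $A,B$ put $p=\mathbb P(A)$, $q=\mathbb P(B)$, $r=\mathbb P(A\cap B)$ and $\sigma=r-pq$. A dependence measure is a function $\delta(A,B)=\delta(p,q,r)$. The following definition is due to Pohle et al. (2024), except for the last sentence.

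**Definition 2.1 (Proper Measure).** The measure $\delta$ is *proper* if:

- (A) it takes values in $[-1,1]$;
- (B) it vanishes exactly when $r=pq$;
- (C) it equals $1$ exactly when $r=\min(p,q)$, and $-1$ exactly when $r=\max(0,p+q-1)$;
- (D) it is strictly increasing in $r$;
- (E) it is symmetric in the events and changes sign when one of them is complemented.

We call $\delta$ *continuous* if it is continuous in $r$ for fixed $p,q$.

By (E), complementing both events leaves $\delta$ unchanged. We study three continuous proper measures.

Yule's coefficient is $Q=(OR-1)/(OR+1)$, where the odds ratio is $OR=r(1-p-q+r)/((p-r)(q-r))$.

Tetrachoric correlation $TC$ is the correlation of standard bivariate normal $(Z_1,Z_2)$ for which $r=\mathbb P(Z_1>h,Z_2>h')$. Here $\bar\Phi(h)=p$ and $\bar\Phi(h')=q$, and $\bar\Phi$ is the standard normal tail function.

Cole's $C$ divides $\sigma$ by the absolute value of its Fréchet–Hoeffding bound of the same sign. For $q\le p\le1/2$ this means

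$$
\mathbb P(A\mid B)=\begin{cases}p+C\,(1-p),& C\ge0,\\ (1+C)\,p,& C<0.\end{cases}\tag{1}
$$

### 2.2 The Rarity Threshold

The *$\delta$-matrix* of $A_1,\dots,A_d$ has entries $\delta(A_i,A_j)$. Let $\mathcal M_d(t)$ be the set of symmetric $d\times d$ matrices with unit diagonal and off-diagonal entries in $[-t,t]$. For a family of events write
$$\mu=\min_i\min\{\mathbb P(A_i),1-\mathbb P(A_i)\}.$$

**Definition 2.2 (Rarity Threshold).** For $t\in(0,1)$, the threshold $\varepsilon_d(\delta,t)$ is the supremum of all $\varepsilon$ such that every $M\in\mathcal M_d(t)$ is the $\delta$-matrix of events with $\mu\ge\varepsilon$.

The probabilities may be chosen differently for each matrix. Thus, for families with $\mu$ above the threshold, some matrices in $\mathcal M_d(t)$ are impossible. Any lower bound on $\mu$ below the threshold excludes none of them.

## 3 Matrices of Proper Dependence Measures

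Property (C) alone rules out positive semidefiniteness, even for probabilities arbitrarily close to $1/2$. Take $p<1/2$ and two essentially different events of probability $p$ inside an event of probability $1-p$. The off-diagonal entries are $1$, $1$ and some $x<1$, so the determinant is $-(1-x)^2<0$.

One might hope for a weaker constraint, such as an approximate triangle inequality. There is none.

**Proposition 3.1 (Universality).** *Let $\delta$ be a continuous proper measure. Every symmetric matrix with unit diagonal and off-diagonal entries in $(-1,1)$ is the $\delta$-matrix of some events.*

Consequently, if a continuous function on $\mathcal M_d(1)$ is nonnegative at all $\delta$-matrices, it is nonnegative on all of $\mathcal M_d(1)$. The result also covers any measure for general random variables whose restriction to indicators is continuous and proper. An example is Goodman and Kruskal's $\gamma$, which restricts to $Q$.

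The open interval cannot be replaced by the closed one.

**Proposition 3.2.** *No proper measure has a matrix with $M_{12}=M_{23}=M_{34}=1$, $M_{14}=-1$ and $M_{13}=M_{24}=0$.*

## 4 Rarity Thresholds

Throughout this section $t\in(0,1)$ is fixed and $K=(1+t)/(1-t)$.

### 4.1 Yule's $Q$ and Relatives

**Proposition 4.1.** *For $d\ge2$,*
$$\frac1{Kd}\le\varepsilon_d(Q,t)\le\frac{1+t}{t(d-1)}.$$
*More precisely, every $M\in\mathcal M_d(t)$ is the $Q$-matrix of events with any given common probability $p\le1/(Kd)$.*

These probabilities occur in practice. For example, 14 events of probability $0.01$ can have any $Q$-matrix with off-diagonal entries in $[-0.75,0.75]$. Yule's $Y$ and the generalized coefficients $Q_g$ are odd, increasing, continuous transformations of $Q$, so their thresholds are also of order $1/d$.

### 4.2 Tetrachoric Correlation

For tetrachoric correlation the threshold is still polynomial, but the exponent depends on $t$.

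**Proposition 4.2.** *There are $c,c'>0$, depending only on $t$, such that for all large $d$,*
$$c\,d^{-K}(\log d)^{-1/2}\le\varepsilon_d(TC,t)\le c'\,d^{-K}(\log d)^{3K}.$$

### 4.3 Cole's Coefficient

Cole's coefficient requires a different scale. Put $\Lambda_d(t)=\log\log(1/\varepsilon_d(C,t))$.

**Proposition 4.3 (Doubly Exponential Threshold).** *There are absolute constants $c_1,c_2>0$, and a constant $c(t)>0$ for each $t$, such that the following hold for all $d\ge d_0(t)$.*

*(i) If $0<t<1/2$, then*
$$c(t)\,\frac d{\log d}\le\Lambda_d(t)\le c_2\,\frac d{\log d}.$$

*(ii) If $1/2<t<1$, then*
$$c_1\,\frac{d\log\log\log d}{\log d}\le\Lambda_d(t)\le c_2\,\frac{d\log\log\log d}{\log d}.$$

*The lower bounds are witnessed by matrices whose off-diagonal entries are all $0$ or $t$. For $t=1/2$, the lower bound of (i) and the upper bound of (ii) hold.*

The difficulty therefore does not come from negative dependence or from entries near $\pm1$. It is already present when each pair is either independent or has one fixed, small, positive coefficient.

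The change at $1/2$ has a simple source. Two events that each cover less than half of a third can be kept apart inside it. If each covers more than half, they must overlap there, as in Table 1. The triple logarithm results from balancing the cost of groups of weakly dependent events against that of groups of strongly dependent ones.

### 4.4 Comparison in Terms of Sample Size

The gap between $Q$ and $C$ persists for typical matrices and under approximation. An empirical matrix is the dependence matrix of the empirical distribution of a binary data set in which no variable is constant.

**Corollary 4.4.** *Fix $\eta\in(0,1)$. There are $c,c'>0$, depending only on $\eta$, such that the following hold for all large $d$.*

*(i) Every $M\in\mathcal M_d(1)$ is entrywise within $\eta$ of the empirical $Q$-matrix of at most $c'd^2$ observations.*

*(ii) Let the entries of $M$ above the diagonal be independent and uniform on $(-1,1)$. With probability at least $1-1/d$, every data set whose empirical $C$-matrix is entrywise within $\eta$ of $M$ has at least $\exp(\exp(cd/\log d))$ observations.*

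## 5 Conclusion

For continuous measures, the axioms of propriety cannot be supplemented by any nontrivial closed constraint on dependence matrices. Such constraints can only come from bounds on the marginal probabilities. For $Q$ they vanish on $\mathcal M_d(t)$ once probabilities of order $1/d$ are admitted. For Cole's coefficient they persist down to doubly exponentially small probabilities.

This distinguishes two measures that the pairwise axioms treat alike. Pairwise values of $Q$ can be specified freely in models for moderately rare events, while most specifications of $C$ in high dimension cannot be matched by any realistic population. We have not determined the order of $\Lambda_d(1/2)$ or the best constants.

## References

Chaganty, N. R. and Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. *Biometrika*, 93:197–206.

Embrechts, P., Hofert, M. and Wang, R. (2016). Bernoulli and tail-dependence compatibility. *Annals of Applied Probability*, 26:1636–1658.

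Erdős, P. (1947). Some remarks on the theory of graphs. *Bulletin of the American Mathematical Society*, 53:292–294.

Erdős, P., Gimbel, J. and Kratsch, D. (1991). Some extremal results in cochromatic and dichromatic theory. *Journal of Graph Theory*, 15:579–585.

Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470.

Fiebig, U.-R., Strokorb, K. and Schlather, M. (2017). The realization problem for tail correlation functions. *Extremes*, 20:121–168.

Hofert, M. and Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bulletin*, 49:885–918.

Lewontin, R. C. (1964). The interaction of selection and linkage. I. General considerations; heterotic models. *Genetics*, 49:49–67.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50:395–414.

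Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360.

Pohle, M.-O., Dimitriadis, T. and Wermuth, J.-L. (2024). Measuring dependence between events. arXiv:2403.17580.

Wothke, W. (1993). Nonpositive definite matrices in structural modeling. In Bollen, K. A. and Long, J. S., editors, *Testing Structural Equation Models*. Sage.

## Appendix A: Proofs

We write $p_i=\mathbb P(A_i)$, $r_{ij}=\mathbb P(A_i\cap A_j)$ and $\ell=\log d$. Null sets are ignored. Unnumbered constants $c,c'$ are positive, depend only on $t$ (or $\eta$), and may change from line to line.

### A.1 Proofs for the Results in Section 3

We build events in layers. Let target values $p_j>0$ with $\sum_jp_j\le1$ and $r_{ij}$, $i<j$, be given. For $j=d,d-1,\dots,1$, define from the previously chosen intervals

$$
p_j'=p_j-\sum_{k>j}|I_{jk}|,\qquad r_{ij}'=r_{ij}-\sum_{k>j}|I_{ik}\cap I_{jk}|\quad(i<j).\tag{2}
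$$

Provided that

$$
p_j'\ge0\quad\text{and}\quad 0\le r_{ij}'\le p_j'\ \text{ for all }i<j,\tag{3}
$$

let $\Omega_j$ be a new interval of length $p_j'$, and choose subintervals $I_{ij}\subset\Omega_j$ of lengths $r_{ij}'$. Note that $|I_{ij}|\le p_j$.

**Lemma A.1.** *If (3) holds at every stage, there are events with the target probabilities.*

*Proof.* Take the disjoint union of the $\Omega_j$ with Lebesgue measure, and add an atom carrying the remaining mass. Put $A_j=\Omega_j\cup\bigcup_{k>j}I_{jk}$. For $i<j$ we have $A_i\cap A_j=I_{ij}\cup\bigcup_{k>j}(I_{ik}\cap I_{jk})$. The claim follows from (2). ∎

**Proof of Proposition 3.1.** Put $p_1=1/2$, and suppose that $p_1>\dots>p_j$ have been chosen. For $i<j$, property (C) gives $\delta(p_i,p_j,0)=-1$ and $\delta(p_i,p_j,p_j)=1$. By continuity there is $r_{ij}\in(0,p_j)$ with $\delta(p_i,p_j,r_{ij})=M_{ij}$. Choose $p_{j+1}>0$ so small that
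$$2p_{j+1}\le p_j\quad\text{and}\quad 2p_{j+1}\le\min\{r_{ij},\,p_j-r_{ij}\}\ \text{ for all }i<j.$$
Then $\sum_jp_j\le1$ and $\sum_{k>j}p_k\le2p_{j+1}$. However the intervals are placed, we have $p_j'\ge0$ and
$$0\le r_{ij}-2p_{j+1}\le r_{ij}'\le r_{ij}\le p_j-2p_{j+1}\le p_j',$$
where $p_{d+1}=0$. Lemma A.1 applies. ∎

**Proof of Proposition 3.2.** By (C), two events have value 1 exactly when they are nested. Both $A_1$ and $A_3$ are nested with $A_2$ but not with each other. After complementing all events if necessary, we may therefore assume $A_1,A_3\subset A_2$. Since $A_4\not\subset A_2$, we get $A_3\subset A_4$.

Now $M_{14}=-1$ means that $A_1\cap A_4$ is empty or that $A_1\cup A_4$ is the whole space. The first case gives $M_{13}=-1$ and the second gives $M_{24}=-1$, a contradiction. ∎

### A.2 Proofs for Yule's $Q$ and Tetrachoric Correlation

**Lemma A.2.** *If $dp\le1$ and $0\le r_{ij}=r_{ji}\le p/d$, there are $d$ events of probability $p$ with joint probabilities $r_{ij}$.*

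*Proof.* Give mass $r_{ij}$ to the outcome that exactly $A_i$ and $A_j$ occur, and mass $p-\sum_{j\ne i}r_{ij}\ge0$ to the outcome that only $A_i$ occurs. These masses total at most $dp$. Give the rest to the outcome that no event occurs. ∎

**Proof of Proposition 4.1.** The condition $|Q|\le t$ is equivalent to $1/K\le OR\le K$, and
$$\sigma=(OR-1)(p-r)(q-r).$$
For a common probability $p\le1/(Kd)$, the required joint probabilities thus satisfy $r_{ij}\le Kp^2\le p/d$. Lemma A.2 gives the events.

Conversely, let all off-diagonal entries be $-t$. Each pair then has $r\le pq$, so $\sigma\le-(1-1/K)\,p(1-p)q(1-q)$. Its Pearson correlation is therefore at most
$$-(1-1/K)\,\mu(1-\mu)\le-\frac{t\mu}{1+t}.$$
The entries of a correlation matrix have a nonnegative sum. Hence $(d-1)t\mu\le1+t$. ∎

**Proof of Proposition 4.2.** Put $h=\sqrt{2K\ell}$ and $p=\bar\Phi(h)$. Standard tail bounds give $c\,d^{-K}\ell^{-1/2}\le p\le d^{-K}$. For a correlation of at most $t$,
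$$r_{ij}\le\mathbb P(Z_1+Z_2>2h)\le\bar\Phi\big(h\sqrt{2/(1+t)}\big)\le p\,e^{-h^2/(2K)}=p/d.$$
The third inequality holds because $\bar\Phi(x)e^{x^2/2}$ is decreasing and $2/(1+t)-1=1/K$. Lemma A.2 proves the lower bound.

For the upper bound put $J=2(\lfloor K\ell\rfloor+1)$. Split the indices into $J+1$ groups whose sizes differ by at most one. Let $M_{ij}=0$ for distinct indices in the same group and $M_{ij}=t$ otherwise. Consider events with this matrix. We may assume $\mu\ge d^{-K}$.

Write $\min(p_i,1-p_i)=\bar\Phi(h_i)$ with $h_i\ge0$. Since $\bar\Phi(h_i)\le e^{-h_i^2/2}$, we have $h_i^2/2\le K\ell$. Label each event by $\lfloor h_i^2/2\rfloor$ and by whether $p_i\le1/2$. There are at most $J$ labels, so each group contains $k\ge cd/\ell^2$ events with a common label. Two groups must yield the same label. After complementing all events if necessary, the corresponding $2k$ events satisfy $p_i=\bar\Phi(h_i)$ and $v\le h_i^2/2<v+1$ for some $v\le K\ell$.

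Let $N$ and $N'$ count how many of the selected events occur in the two groups. Pairwise independence within groups gives $\operatorname{Var}N,\operatorname{Var}N'\le ke^{-v}$. For $i,j$ in different groups, Plackett's (1954) identity states that
$$\operatorname{Cov}(\mathbf 1_{A_i},\mathbf 1_{A_j})=\int_0^t\frac1{2\pi\sqrt{1-u^2}}\exp\left(-\frac{(h_i-h_j)^2}{2(1-u^2)}-\frac{h_ih_j}{1+u}\right)du.$$
Here $(h_i-h_j)^2\le2$ and $h_ih_j\le2v+2$. For $u\in[t-1/\ell,t]$ it follows that $h_ih_j/(1+u)\le2v/(1+t)+2+2K$. Each of these covariances is therefore at least $c\,e^{-2v/(1+t)}/\ell$.

The Cauchy–Schwarz inequality for $N$ and $N'$ gives $ck^2e^{-2v/(1+t)}/\ell\le ke^{-v}$, so $e^{-v/K}\le c'\ell^3/d$. Since $\mu\le e^{-v}$, the claim follows. ∎

### A.3 Proof of the Upper Bounds in Proposition 4.3

Fix $M\in\mathcal M_d(t)$, and put $\tau=d^{-2}$ and $\lambda=d^{-3}$. Call a set of indices *weak* if all off-diagonal entries within it are at most $\tau$. Singletons count as weak. Call any other set *strong* if all these entries exceed $\tau$. A set is *costly* if it is strong and $t\ge1/2$.

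**Lemma A.3.** *Let $d\ge d_0(t)$, and let the indices be partitioned into weak or strong blocks $B_1,\dots,B_g$. Then $M$ is the $C$-matrix of events with*
$$\log\log(1/\mu)\le\log(3d\ell)+g\log3+\sum_{B_h\text{ costly}}\log|B_h|.$$

*Proof.* Take $d$ so large that $4\lambda\le\min(\tau,1-t)$ and $t+\tau+2/d\le1-2\lambda$. If $t<1/2$, require also $2(t+\tau)\le1-2\lambda$. Number the indices block by block.

*Choice of probabilities.* Put $a_0=\lambda^d$. The first index of $B_h$ receives probability $\lambda a_{h-1}^2$. Each further probability in $B_h$ is the preceding one multiplied by $\lambda a_{h-1}$ if the block is costly, and by $\lambda$ otherwise. Let $a_h$ be the last probability in $B_h$. Then all $p_j\le\tau$, and $\sum_{k>j}p_k\le2p_{j+1}\le2\lambda p_j$.

For $i<j$, equation (1) prescribes $r_{ij}$, and

$$
(1-t)\,p_ip_j\le r_{ij}\le(t+\tau)\,p_j.\tag{4}
$$

Moreover, $r_{ij}\le2\tau p_j$ within a weak block and $r_{ij}\ge\tau p_j$ within a strong block. In (2) we always have $p_j'\ge(1-2\lambda)p_j$ and $r_{ij}'\le r_{ij}$. So the only part of (3) left to check is $r_{ij}'\ge0$.

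*Placement of intervals.* Let $k\in B_h$. For $i$ in an earlier block, let $I_{ik}$ start at the left end of $\Omega_k$. For $i\in B_h$ with $i<k$ there are two cases.

- If $B_h$ is weak, place the intervals $I_{ik}$ side by side from the right end. Their total length is at most $2p_k/d$. By (4), they are disjoint from the left intervals as well as from each other.
- If $B_h$ is strong, let all these intervals finish at the right end. If $t<1/2$, they are disjoint from the left intervals, again by (4).

*Nonnegativity.* Let $i<j$ and $j\in B_h$, and consider the sum $\sum_{k>j}|I_{ik}\cap I_{jk}|$. Indices $k$ in later blocks contribute at most $2\lambda a_h^2\le r_{ij}/2$, by (4) and because $p_i,p_j\ge a_h$. Indices $k\in B_h$ contribute:

- zero, if $B_h$ is weak;
- at most $2\lambda p_j\le\tau p_j/2\le r_{ij}/2$, if $B_h$ is strong and $i\in B_h$;
- zero, if $B_h$ is strong but not costly and $i\notin B_h$;
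- at most $2\lambda a_{h-1}p_j\le(1-t)p_ip_j/2\le r_{ij}/2$, if $B_h$ is costly and $i\notin B_h$.

Thus $r_{ij}'\ge0$, and Lemma A.1 provides the events.

*Size.* Put $y_h=\log(1/a_h)$, so that $y_0=3d\ell=d\log(1/\lambda)$. If $B_h$ is not costly, then $y_h=2y_{h-1}+|B_h|\log(1/\lambda)\le3y_{h-1}$. If it is costly, then $y_h\le(|B_h|+2)y_{h-1}\le3|B_h|y_{h-1}$. Since $\mu=a_g$, the bound follows. ∎

By Erdős and Szekeres (1935), every graph on at least $\binom{a+b}{a}$ vertices contains an independent set of size $a$ or a clique of size $b$. Suppose that $a\le b$ and $\binom{a+b}a\le\sqrt d$. Repeatedly remove a weak set of size $a$ or a strong set of size $b$ until fewer than $\sqrt d$ indices remain, and make those singletons. This gives $g\le d/a+\sqrt d$ blocks, of which at most $d/b$ are strong.

For $t<1/2$ take $a=b=\lfloor(\log_2d)/4\rfloor$. No block is costly, and Lemma A.3 gives $\Lambda_d(t)\le c_2d/\ell$.

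For $t\ge1/2$ take $a=\lfloor\ell/(4\log\log\ell)\rfloor$ and $b=\lceil\ell\log\ell\rceil$. This choice is admissible for large $d$, because
$$\log\binom{a+b}a\le a\log\frac{e(a+b)}a=\Big(\frac14+o(1)\Big)\ell.$$
The costly blocks contribute at most $(d/b)\log b=O(d/\ell)$ to the sum in Lemma A.3. Hence $\Lambda_d(t)\le c_2\,d\log\log\ell/\ell$. ∎

### A.4 Proof of the Lower Bounds in Proposition 4.3

A *marking* labels some pairs of indices with $+$ and some others with $-$. Events *obey* it if $C\ge t$ on all $+$ pairs and $C\le0$ on all $-$ pairs. When all pairs are marked, the associated matrix has entry $t$ on the $+$ pairs and $0$ on the $-$ pairs.

Put $m=\lceil8/t^2\rceil$. A sequence $(i_1,\dots,i_m,k)$ is a *star* if all pairs $\{i_a,k\}$ are $+$ and all pairs $\{i_a,i_b\}$ are $-$. A marking is *$s$-rich* if every sequence of $s$ distinct indices has a subsequence that is a star. The order matters here: the centre $k$ comes last.

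**Lemma A.4.** *Mark the pairs independently, so that each sign has probability at least $1/L$. With probability at least $1-1/d$, the marking is $s$-rich for*
$$s=\big\lceil2(m+1)^4L^{m(m+1)/2}\,\ell\big\rceil.$$

*Proof.* Fix a sequence of length $s$. Take a maximal family of $(m+1)$-element sets of positions, any two of which share at most one position. By maximality, its size is at least
$$\binom s{m+1}\Big/\left[\binom{m+1}2\binom{s-2}{m-1}\right]\ge\frac{s^2}{(m+1)^4}.$$
Its members form stars independently, each with probability at least $L^{-m(m+1)/2}$. The probability that none does is at most $d^{-2s}$. A union bound over at most $d^s$ sequences completes the proof. ∎

Given $d$ events, we may complement all of them if necessary, so that $n\ge d/2$ have probability at most $1/2$. Keep these events and renumber them so that $p_1\ge\dots\ge p_n$. If they obey a marking, then (1) shows that a $+$ pair $i<k$ satisfies

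$$
r_{ik}\ge tp_k,\qquad r_{ik}-p_ip_k\ge tp_k/2,\tag{5}
$$

while a $-$ pair satisfies $r_{ij}\le p_ip_j$.

**Lemma A.5.** *If the marking is $s$-rich and $i+s\le n$, then $p_{i+s}\le\min\{p_i/2,\ m^2p_i^2\}$.*

*Proof.* The sequence $i,\dots,i+s-1$ contains a star $(i_1,\dots,i_m,k)$. Let $N=\sum_a\mathbf 1_{A_{i_a}}$. Its summands are nonpositively correlated, so $\operatorname{Var}N\le mp_i$. By (5) and the Cauchy–Schwarz inequality, $(mtp_k/2)^2\le mp_ip_k$. Hence $p_k\le p_i/2$.

Next, $mt\ge2$ and $N\le1+\binom N2$, so
$$2p_k\le\mathbb E[N\mathbf 1_{A_k}]\le p_k+\mathbb E\binom N2\le p_k+m^2p_i^2.$$
Hence $p_k\le m^2p_i^2$. Finally, $p_{i+s}\le p_k$. ∎

**The bound $c(t)d/\log d$.** By the first bound in Lemma A.5, $m^2p_{1+j_0s}\le1/e$ for some $j_0$ depending only on $t$. By the second, $m^2p_{1+(j_0+j)s}\le\exp(-2^j)$ as long as the index is at most $n$. Thus, whenever $L$ is fixed and the marking is $s$-rich as in Lemma A.4, all events obeying it satisfy

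$$
\log\log(1/\mu)\ge\big(\lfloor(n-1)/s\rfloor-j_0\big)\log2\ge cd/\ell\tag{6}
$$

for large $d$, where $c$ depends on $t$ and $L$. Taking $L=2$ proves the lower bound in (i), and it holds for every $t\in(0,1)$.

**The bound for $t>1/2$.** We now use a marking in which $-$ pairs are scarce. Put
$$L=\sqrt{\log\ell},\qquad w=\lceil16\ell/\log L\rceil+1,\qquad V=\lceil12L\ell\rceil+1.$$

**Lemma A.6.** *For large $d$ there is a marking of all pairs with the following properties.*

*(a) It is $s$-rich for some $s\le\ell^2$.*

*(b) Every set of $w$ indices contains more than $w(w-1)/4$ pairs marked $+$.*

*(c) For any distinct indices $j_1,k_1,\dots,j_V,k_V$, there are $a<b$ such that $\{k_a,k_b\}$ is $+$ and $\{k_a,j_b\}$ is $-$.*

*Proof.* Independently mark each pair $-$ with probability $1/L$ and $+$ otherwise. We may assume $L\ge16$. By Lemma A.4, property (a) fails with probability at most $1/d$.

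Put $P=\binom w2$. A given set violates (b) with probability at most $2^PL^{-P/2}\le L^{-P/4}\le d^{-2w}$. There are at most $d^w$ such sets.

For a given sequence in (c), different choices of $(a,b)$ involve different pairs. Each choice succeeds with probability at least $1/(2L)$. All fail with probability at most $\exp(-V(V-1)/(4L))\le d^{-3V}$, and there are at most $d^{2V}$ sequences.

The three failure probabilities sum to less than one. ∎

Consider events obeying this marking, selected and ordered as above. Put
$$x_i=\log\frac{2t-1}{p_i}.$$
By (a) and Lemma A.5, all but $O(\ell^2)$ of the $n$ indices satisfy $x_i\ge1$. For large $d$, at least $d/4$ indices do so.

Suppose that $i,j<k$, that $\{i,k\}$ and $\{j,k\}$ are $+$, and that $\{i,j\}$ is $-$. Then (5) gives $p_ip_j\ge r_{ij}\ge r_{ik}+r_{jk}-p_k\ge(2t-1)p_k$, that is,

$$
x_k\ge x_i+x_j.\tag{7}
$$

Put $T=\lfloor(\log_2\ell)/2\rfloor$, so that $2^T\le\sqrt\ell$.

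**Lemma A.7.** *For large $d$ and every $X\ge1$, the set $W=\{i:X\le x_i<2^TX\}$ has at most $Tw+2V$ elements.*

*Proof.* Divide $W$ into *cells* $\{i:uX\le x_i<(u+1)X\}$, where $u=1,\dots,2^T-1$. Choose a maximal collection of disjoint $+$ pairs, each lying within a cell. Write these pairs as $j_b<k_b$, ordered so that $k_1<k_2<\cdots$.

Suppose that there are at least $V$ pairs. Then (c) provides $a<b$ for which (7) applies to the triple $(k_a,j_b,k_b)$. This gives $x_{k_b}\ge x_{j_b}+X$, which is impossible within a cell. So the chosen pairs cover fewer than $2V$ indices.

By maximality, no two remaining indices in the same cell form a $+$ pair. A set of remaining indices in which all pairs are $+$ therefore has fewer than $2^T$ elements.

For $h=0,\dots,T-1$, let $U_h$ consist of the remaining indices with $2^hX\le x_i<2^{h+1}X$. Inequality (7) cannot hold for three indices of $U_h$. Hence, for each $k\in U_h$, the earlier indices of $U_h$ joined to $k$ by $+$ pairs are all joined to each other by $+$ pairs. There are thus at most $\sqrt\ell$ of them.

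It follows that any $w$ indices of $U_h$ would contain at most $w\sqrt\ell$ pairs marked $+$. This contradicts (b), since $w/\sqrt\ell\to\infty$. Therefore $|U_h|<w$, and summing over $h$ proves the lemma. ∎

We have $w\sim32\ell/\log\log\ell$ and $V\sim12\ell\sqrt{\log\ell}$, so $2V\le Tw$ for large $d$. Apply Lemma A.7 with $X=1,2^T,2^{2T},\dots$ to obtain
$$\frac d4\le\left(\frac{\log_2x_n}T+1\right)2Tw.$$
Thus $\log_2x_n\ge d/(8w)-T$. Since $\log(1/\mu)\ge x_n$, we conclude that
$$\log\log(1/\mu)\ge c_1\,\frac{d\log\log\ell}{\ell}=c_1\,\frac{d\log\log\log d}{\log d}$$
for an absolute constant $c_1$ and all large $d$. This completes the proof of Proposition 4.3. ∎

### A.5 Proof of Corollary 4.4

(i) Truncate the off-diagonal entries to $[-1+\eta/2,\,1-\eta/2]$, and let $\theta_{ij}$ be the odds ratios corresponding to the truncated values. Choose integers $R\ge4/\eta$ and $G\ge8/\eta$, so that $0<\theta_{ij}\le R$.

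Use $n=R^2Gd^2$ observations. Let exactly $A_i$ and $A_j$ occur in $n_{ij}=\lceil G\theta_{ij}\rceil\le RG$ of them. Add observations in which only one event occurs until each event occurs $RGd$ times. This uses at most $RGd^2\le n$ observations, and no event occurs in the rest. The empirical odds ratios are
$$\frac{n_{ij}(n-2RGd+n_{ij})}{(RGd-n_{ij})^2}=\frac{n_{ij}}G\big(1+O(1/d)\big).$$
The map $\theta\mapsto(\theta-1)/(\theta+1)$ is 2-Lipschitz on $[0,\infty)$. The total error in $Q$ is therefore at most $\eta/2+2/G+O(R/d)$, which is at most $\eta$ for large $d$.

(ii) Mark a pair $+$ if $M_{ij}\ge(1+\eta)/2$ and $-$ if $M_{ij}\le-\eta$. Lemma A.4 applies with $L=4/(1-\eta)$ and $t=(1-\eta)/2$. Any events whose $C$-matrix is within $\eta$ of $M$ obey this marking. With probability at least $1-1/d$, all such families therefore satisfy (6). An empirical distribution of $n$ observations with no constant variable has $\mu\ge1/n$, and the claim follows. ∎
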